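# A SHORT CONVERGENCE PROOF FOR AN EXACT PENALTY FUNCTION ALGORITHM WITH STATE AND CONTROL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The subject of this paper is the convergence theorem of Mayne and Polak [1] for optimal control problems with control, terminal and state constraints. We first recall how theorems of this kind have been proved.

Terminal equality constraints were treated by an exact penalty function in [2], and state constraints were treated by Warga [3] using relaxed controls. The algorithm of [1] admits both. It takes descent steps of Armijo type [4] on a penalty function, and raises the penalty parameter $c$ whenever a test fails. Its convergence is deduced from a general theorem of Polak [5], after three properties of the test have been checked. The hardest of these is that, near any given control, the test is passed for all large $c$. The proof in [1] bounds the test function by a maximum of quadratics in a step length, and finds a step, proportional to the constraint violation, at which none of them is positive.

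Closely related algorithms were analysed by Pytlak and Vinter [6] and by Pytlak and Suski [7]. That line of work also constructs a suitable direction, one which reduces the equality residuals in proportion. A recent finite dimensional form of the construction is [8, Lemma 2].

In finite dimensions multipliers have been used as well. The penalty rules of [9,10] employ the dual of the linearized subproblem. Bigi and Tomassini [11] treat an unbounded penalty parameter by passing to the limit in normalized stationarity conditions.

The proof given here rests on one inequality, (19), the dual form of the search direction problem. If the test fails, substituting the current control in (19) shows that the multiplier has norm greater than $1-1/c$. Substituting the control supplied by the constraint qualification then bounds $c$. No direction or step length is constructed for this purpose, and no limit of multipliers is taken. The same inequality gives the optimality conditions at accumulation points. We do not need relaxed minimizers, reachable sets, continuity of the test function, or the theorem of [5]. Apart from basic analysis, the only result quoted is the minimax theorem.

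Several ingredients are old. The descent argument of Section 4 is the usual one for Armijo's rule. Obtaining multipliers from the minimax theorem is standard and, as we recall it, is done for the limiting control in [6]. Testing a multiplier against a constraint qualification direction is familiar from Gauvin [12]. Our contribution is to observe that failure of the test of [1] bounds the multiplier from below, and to base the proof on this.

We prove Theorems 1 and 2 of [1] under the original hypotheses: continuously differentiable data, linear growth, a compact convex control set and, for Theorem 2, a constraint qualification. The conclusions hold for all $L_2$ accumulation points, which include the $L_\infty$ accumulation points considered in [1]. As in [1], their existence is not asserted. The theorems apply however the search direction is computed, so we do not discuss the inner procedure proposed in [1] for that task.

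## 2. THE PROBLEM

Let $T=[0,1]$ and $G=\{u\in L_\infty \mid u(t)\in\Omega \text{ a.e. in } T\}$, where $\Omega\subset R^m$. The problem is

$$P:\quad \inf\{g_0(u)\mid g_1(u)=0,\ g_2(u)\le 0,\ g_3(u)\le 0,\ u\in G\}. \tag{1}$$

Here $x^u$ is the solution of

$$\dot x(t)=f(x(t),u(t),t),\qquad x(0)=x_0, \tag{2}$$

and

$$g_k(u)=h_k(x^u(1)),\quad k=0,1,2,\qquad g_3(u)(t)=h_3(x^u(t)). \tag{3}$$

The functions $h_0,h_1,h_2,h_3$ map $R^n$ into $R$, $R^{m_E}$, $R^{m_I}$, $R^{m_S}$ respectively.

We collect the constraints in $g=(g_1,g_2,g_3)$, which takes values in $Y=R^{m_E}\times R^{m_I}\times C(T,R^{m_S})$. The norm on $Y$ is the largest absolute value of a component. For $y\in Y$ put

$$p(y)=\max\{0;\ |y_1^j|;\ y_2^j;\ y_3^j(t)\}, \tag{4}$$

where the maximum runs over all components $j$ and all $t\in T$. The function $p$ is convex and has Lipschitz constant one. The constraint violation and, for $c>0$, the penalty function are

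$$\gamma(u)=p(g(u)),\qquad \gamma_c(u)=g_0(u)/c+\gamma(u). \tag{5}$$

The problem of minimizing $\gamma_c$ over $G$ is called $P_c$.

Write $A^u(t)$ and $B^u(t)$ for $f_x$ and $f_u$ evaluated at $(x^u(t),u(t),t)$. For $u,v\in G$ let $z^{v,u}$ solve

$$\dot z=A^u z+B^u(v-u),\qquad z(0)=0, \tag{6}$$

and set

$$\begin{aligned}
Dg_k(u;v-u)&=h_{kx}(x^u(1))\,z^{v,u}(1),\quad k=0,1,2,\\
Dg_3(u;v-u)(t)&=h_{3x}(x^u(t))\,z^{v,u}(t).
\end{aligned} \tag{7}$$

These expressions are linear in $v-u$. The first order estimates of $g(v)$, $\gamma(v)$ and $\gamma_c(v)$ are

$$\begin{aligned}
\hat g(v,u)&=g(u)+Dg(u;v-u),\qquad \hat\gamma(v,u)=p(\hat g(v,u)),\\
\hat\gamma_c(v,u)&=[g_0(u)+Dg_0(u;v-u)]/c+\hat\gamma(v,u).
\end{aligned} \tag{8}$$

Finally, let

$$q(v,u)=\tfrac12\|v-u\|_2^2+Dg_0(u;v-u), \tag{9}$$

$$\phi_c(u)=\inf_{v\in G}\{q(v,u)/c+\hat\gamma(v,u)\}-\gamma(u). \tag{10}$$

Taking $v=u$ shows that $\phi_c(u)\le0$.

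In [1] the infimum in (10) is taken over relaxed controls. For compact convex $\Omega$ the value is the same: replacing a relaxed control by its pointwise mean leaves (6) unchanged and does not increase the quadratic term.

## 3. ASSUMPTIONS AND PRELIMINARY RESULTS

Assumptions A1–A3, which are those of [1], are in force throughout.

**A1** The functions $f:R^n\times\Omega\times T\to R^n$ and $h_0,\dots,h_3$ are of class $C^1$.

**A2** For some constant $M$, $\|f(x,u,t)\|\le M(1+\|x\|)$ on $R^n\times\Omega\times T$.

**A3** $\Omega$ is a compact convex set.

Continuity, neighbourhoods and accumulation points in $G$ refer to the $L_2$ norm, in which $G$ is closed. We need the following routine facts about the differential equation.

**Proposition 1**

(a) The functions $g_0$, $\gamma$ and $q$ are bounded. For each fixed $v\in G$, the quantities $g(u)$, $\hat g(v,u)$ and $q(v,u)$ are continuous in $u$.

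(b) For $k=0,\dots,3$,

$$[g_k(u+\lambda(v-u))-g_k(u)]/\lambda\to Dg_k(u;v-u)\quad\text{as }\lambda\downarrow0,$$

uniformly in $u,v\in G$ (and in $t$ when $k=3$).

**Proof**

By A1–A3 and Gronwall's lemma, the trajectories $x^u$ exist on $T$, are unique, and stay in one closed ball $X$. The derivatives of $f$ and of the $h_k$ are bounded and uniformly continuous on $X\times\Omega\times T$ and on $X$ respectively.

Suppose $\dot z=Az+b$ and $\dot z'=A'z'+b'$, with $z(0)=z'(0)=0$ and with $A,A',b,b'$ bounded by $K$. Gronwall's lemma, applied to $z$, $z'$ and $z-z'$, gives

$$\|z\|_\infty\le e^K\|b\|_1,\qquad \|z-z'\|_\infty\le e^K\big(Ke^K\|A-A'\|_1+\|b-b'\|_1\big). \tag{11}$$

In particular the $z^{v,u}$ are uniformly bounded, and the boundedness in (a) follows.

Let $w=u+\lambda(v-u)$ with $0<\lambda\le1$. The quotient $z_\lambda=(x^w-x^u)/\lambda$ solves (6) with $A^u(t)$, $B^u(t)$ replaced by the averages of $f_x$, $f_u$ over the segment from $(x^u(t),u(t),t)$ to $(x^w(t),w(t),t)$. By (11) there is a constant $d$, independent of $u,v,\lambda$, such that

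$$\|x^w-x^u\|_\infty\le d\lambda\|v-u\|_1 .$$

The segments therefore have length $O(\lambda)$, so the averages tend to $A^u(t)$, $B^u(t)$ uniformly in $t,u,v$. By (11), $z_\lambda\to z^{v,u}$ uniformly in $t,u,v$. The mean value theorem for the components of $h_k$ now gives (b).

The case $\lambda=1$ of the last display shows that $u_i\to u$ in $L_2$ implies $x^{u_i}\to x^u$ uniformly. Then $A^{u_i}\to A^u$ and $B^{u_i}(v-u_i)\to B^u(v-u)$ boundedly and in measure, hence in $L_1$. By (11), $z^{v,u_i}\to z^{v,u}$ uniformly. This proves the continuity in (a). ∇

## 4. THE ALGORITHM FOR $P_c$

Fix $\beta\in(0,1)$ and let $S=\{1,\beta,\beta^2,\dots\}$. A *descent step* from $u$ with parameter $c$ is made as follows. Choose any $v\in G$ with

$$\hat\gamma_c(v,u)-\gamma_c(u)\le\phi_c(u)/2, \tag{12}$$

and move to $u+\lambda(v-u)$, where $\lambda$ is the largest element of $S$ with

$$\gamma_c(u+\lambda(v-u))-\gamma_c(u)\le\lambda\phi_c(u)/4. \tag{13}$$

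If $\phi_c(u)<0$, any $v$ which comes within $|\phi_c(u)|/2$ of the infimum in (10) satisfies (12), and the proof below shows that $\lambda$ exists. If $\phi_c(u)=0$, one may take $v=u$.

**Theorem 1**

Assume A1–A3. Let $\{u_i\}$ be an infinite sequence in $G$ produced by descent steps with a fixed $c>0$. Then $\phi_c(u_i)\to0$, and $\phi_c(u^*)=0$ at every $L_2$ accumulation point $u^*$ of the sequence.

**Proof**

By Proposition 1(b) and the Lipschitz continuity of $p$, there is a function $\omega$, with $\omega(\lambda)\to0$ as $\lambda\downarrow0$, such that for all $u,v\in G$ and $\lambda\in(0,1]$

$$\begin{aligned}
\gamma_c(u+\lambda(v-u))&\le\hat\gamma_c(u+\lambda(v-u),u)+\lambda\omega(\lambda)\\
&\le\gamma_c(u)+\lambda[\hat\gamma_c(v,u)-\gamma_c(u)+\omega(\lambda)].
\end{aligned} \tag{14}$$

The second line uses the convexity of $\hat\gamma_c(\cdot,u)$. Thus (12) implies (13) whenever $\omega(\lambda)\le-\phi_c(u)/4$.

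Given $\eta>0$, choose $\lambda\in S$ with $\omega(\lambda)\le\eta/4$. Every iteration with $\phi_c(u_i)\le-\eta$ has step length at least $\lambda$, and so lowers $\gamma_c$ by at least $\lambda\eta/4$. No iteration raises $\gamma_c$, and $\gamma_c$ is bounded, so there are only finitely many such iterations. Hence $\phi_c(u_i)\to0$.

By Proposition 1(a), $\phi_c$ is an infimum of continuous functions, and is therefore upper semicontinuous. It follows that $0\le\phi_c(u^*)\le0$. ∇

## 5. THE TEST FUNCTION $t_c$

The parameter $c$ is accepted at $u$ if $t_c(u)\le0$, where

$$t_c(u)=\phi_c(u)+\gamma(u)/c. \tag{15}$$

The constraint qualification of [1] requires the following at each $u\in G$.

**A4 Constraint Qualification**

(a) If $\gamma(u)>0$, then $\hat\gamma(v,u)<\gamma(u)$ for some $v\in G$.

(b) If $\gamma(u)=0$, there are $\varepsilon>0$ and controls $v_\alpha\in G$, one for each sign vector $\alpha\in\{-1,1\}^{m_E}$, such that for all $j$ and $t$

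$$\alpha^j\hat g_1^j(v_\alpha,u)\le-\varepsilon,\qquad \hat g_2^j(v_\alpha,u)\le-\varepsilon,\qquad \hat g_3^j(v_\alpha,u)(t)\le-\varepsilon. \tag{16}$$

In (b) we have $g_1(u)=0$, so $\hat g_1(v_\alpha,u)$ equals the differential $Dg_1(u;v_\alpha-u)$ which appears in [1].

An element $\mu=(\mu_1,\mu_2,\mu_3)$ of the dual space $Y^*$ consists of two vectors and a vector of Radon measures on $T$. Its action and norm are

$$\langle\mu,y\rangle=\sum_j\mu_1^jy_1^j+\sum_j\mu_2^jy_2^j+\sum_j\int_Ty_3^j\,d\mu_3^j,$$

$$\|\mu\|=\sum_j|\mu_1^j|+\sum_j|\mu_2^j|+\sum_j|\mu_3^j|(T).$$

We call $u\in G$ *desirable* if $\gamma(u)=0$ and there is a $\nu\in Y^*$ with the following properties:

(i) $\nu_2\ge0$ and $\nu_3\ge0$;

(ii) $\nu_2^j=0$ whenever $g_2^j(u)<0$, and $\nu_3^j(\{t\mid g_3^j(u)(t)<0\})=0$ for every $j$;

(iii) for all $v\in G$,

$$Dg_0(u;v-u)+\langle\nu,Dg(u;v-u)\rangle\ge0. \tag{17}$$

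These are the optimality conditions of [1], with the cost multiplier equal to one.

Let

$$\Lambda=\{\mu\in Y^*\mid \mu_2\ge0,\ \mu_3\ge0,\ \|\mu\|\le1\}.$$

This set is convex. It is a weak\* closed subset of the unit ball, and hence weak\* compact. From (4),

$$\langle\mu,y\rangle\le\|\mu\|\,p(y)\quad\text{for }\mu\in\Lambda,\qquad p(y)=\max_{\mu\in\Lambda}\langle\mu,y\rangle. \tag{18}$$

The maximum is attained by $\mu=0$ or by a unit mass, of the appropriate sign, placed on a largest term in (4).

We use the following case of Fan's minimax theorem [13]. *Let $G$ be a nonempty convex set, and let $\Lambda$ be a nonempty compact convex subset of a Hausdorff topological vector space. If $F:G\times\Lambda\to R$ is convex in its first argument, and concave and continuous in its second, then $\inf_G\max_\Lambda F=\max_\Lambda\inf_GF$, and the maximum on the right is attained.*

**Proposition 2**

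For each $u\in G$ and $c>0$ there is a $\mu\in\Lambda$ such that

$$\gamma(u)+\phi_c(u)\le q(v,u)/c+\langle\mu,\hat g(v,u)\rangle\qquad\text{for all }v\in G. \tag{19}$$

**Proof**

Call the right side $F(v,\mu)$. It is convex in $v$, and affine and weak\* continuous in $\mu$. By (10) and (18) the left side equals $\inf_G\max_\Lambda F$. Apply the minimax theorem. ∇

Both of the facts that we need follow from (19).

**Proposition 3**

If $\gamma(u)=0$ and $\phi_c(u)=0$ for some $c>0$, then $u$ is desirable.

**Proof**

Take $\mu$ from Proposition 2 and put $\nu=c\mu$, so that (i) holds. The left side of (19) is zero, and setting $v=u$ gives $\langle\nu,g(u)\rangle\ge0$. Since $u$ is feasible, every term of this pairing is nonpositive. Every term therefore vanishes, which gives (ii). Now (19) reads

$$0\le\tfrac12\|v-u\|_2^2+Dg_0(u;v-u)+\langle\nu,Dg(u;v-u)\rangle .$$

Replace $v$ by $u+\lambda(v-u)$, divide by $\lambda$, and let $\lambda\downarrow0$ to obtain (17). ∇

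**Proposition 4**

Suppose A4 holds at $u^*\in G$. Then there are a neighbourhood $N$ of $u^*$ in $G$ and a $c^*>0$ such that $t_c(u)\le0$ for all $u\in N$ and $c\ge c^*$.

**Proof**

We first restate A4 in terms of multipliers. There are a neighbourhood $N$ of $u^*$ and a $\delta>0$ such that, for each $u\in N$ and $\mu\in\Lambda$, some $v\in G$ satisfies

$$\langle\mu,\hat g(v,u)\rangle\le\gamma(u)-\delta\|\mu\|. \tag{20}$$

If $\gamma(u^*)>0$, take $v$ from A4(a). By continuity, $\hat\gamma(v,u)\le\gamma(u)-\delta$ near $u^*$ for some $\delta>0$, and (20) follows from (18) and $\|\mu\|\le1$. If $\gamma(u^*)=0$, the finitely many controls $v_\alpha$ satisfy (16) for all $u$ near $u^*$, with $\delta=\varepsilon/2$ in place of $\varepsilon$. Choose $\alpha$ so that $\mu_1^j=\alpha^j|\mu_1^j|$ for all $j$. Then $\langle\mu,\hat g(v_\alpha,u)\rangle\le-\delta\|\mu\|$, which implies (20).

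Now suppose that $u\in N$ and $t_c(u)>0$, that is, $\phi_c(u)>-\gamma(u)/c$. Proposition 2 gives a $\mu\in\Lambda$ with

$$(1-1/c)\gamma(u)<q(v,u)/c+\langle\mu,\hat g(v,u)\rangle\qquad\text{for all }v\in G. \tag{21}$$

Put $v=u$ in (21). By (18), $(1-1/c)\gamma(u)<\|\mu\|\gamma(u)$. Since $\gamma(u)\ge0$ and the inequality is strict,

$$\|\mu\|>1-1/c .$$

Next put the control $v$ of (20) in (21). This gives

$$\delta\|\mu\|<[q(v,u)+\gamma(u)]/c\le L/c,$$

where $L$ is an upper bound for $q(v,u)+\gamma(u)$ on $G\times G$. Together the two inequalities give $c<1+L/\delta$. We may therefore take $c^*=1+L/\delta$. ∇

## 6. THE ALGORITHM FOR $P$

Let $C$ be the set of terms of an increasing sequence of positive numbers which tends to infinity. The algorithm of Mayne and Polak is as follows.

**Algorithm 1**

Data: $u_1\in G$, $c_0\in C$, $\beta\in(0,1)$.

Step 0: Put $i=1$.

Step 1: If $t_{c_{i-1}}(u_i)\le0$, put $c_i=c_{i-1}$. Otherwise let $c_i$ be the least $c\in C$ with $c>c_{i-1}$ and $t_c(u_i)\le0$.

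Step 2: Obtain $u_{i+1}$ from $u_i$ by a descent step (12), (13) with parameter $c_i$.

Step 3: Replace $i$ by $i+1$ and return to Step 1. ∇

Under A4, Proposition 4 shows that Step 1 can always be carried out. On two points we follow the text of [1] in reading its displayed algorithm. A failed test increases $c$, as stated in Section 5 and Theorem 2 there. The step length is the largest acceptable element of $S$, as defined in Section 4 there; the display has "smallest".

**Theorem 2**

Assume A1–A4. Let $\{u_i\}$ be an infinite sequence produced by Algorithm 1, and let $J=\{i\mid t_{c_{i-1}}(u_i)>0\}$ be the set of iterations at which the penalty parameter is increased.

(i) If $J$ is finite, every $L_2$ accumulation point of $\{u_i\}$ is desirable.

(ii) If $J$ is infinite, the subsequence $\{u_i\}_{i\in J}$ has no $L_2$ accumulation point.

In particular, both statements hold with $L_\infty$ in place of $L_2$.

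**Proof**

(i) From some iteration onward $c_i$ has a constant value $c$, and $t_c(u_i)\le0$. Let $u^*$ be an accumulation point. By Theorem 1, $\phi_c(u^*)=0$ and

$$0\le\gamma(u_i)\le-c\,\phi_c(u_i)\to0 .$$

Hence $\gamma(u^*)=0$, and $u^*$ is desirable by Proposition 3.

(ii) The parameters are nondecreasing, lie in $C$, and increase infinitely often, so $c_i\to\infty$. Given $u^*\in G$, take $N$ and $c^*$ from Proposition 4. For all large $i\in J$ we have $c_{i-1}\ge c^*$ and $t_{c_{i-1}}(u_i)>0$, so $u_i\notin N$. Thus $u^*$ is not an accumulation point of $\{u_i\}_{i\in J}$.

The last assertion holds because convergence in $L_\infty$ implies convergence in $L_2$. ∇
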